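# Bounding the Regret of Interval Estimation by Counting Observed Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a player has $n$ pulls to divide among $k$ slot machines, and always picks the machine with the highest upper confidence bound. Streeter and Smith (2006a) state that, with a Chernoff confidence bound, the expected regret is at most $6\sqrt{2np^*(k-1)\ln n}+1/n$, where $p^*$ is the success probability of the best machine. We give a short, self-contained proof for every $k$, with 4 in place of 6. The proof applies one tail bound to one machine and finishes with the Cauchy–Schwarz inequality. The success probabilities of the other machines never appear in it.

## 1. Introduction

Suppose each of $k$ arms returns, when pulled, an independent payoff from a fixed distribution on $[0,1]$. Write $p_i$ for the unknown mean of arm $i$, and let $p^*=\max_i p_i$. In the *thresholded* problem of Streeter and Smith (2006a), an arm is a randomized heuristic that pays 1 if its solution beats a given threshold and 0 otherwise.

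Over $n$ pulls the best arm earns $s=np^*$ in expectation. A strategy that earns a total of $X$ has *regret* $s-X$. The main theorem of Streeter and Smith concerns a strategy called interval estimation, and our task is the following.

**Problem:** Prove as simply as possible that interval estimation with parameter $\delta=1/n^3$ satisfies

$$\mathbb{E}[X]\ \ge\ s-6\sqrt{2s(k-1)\ln n}-\frac1n. \tag{1}$$

The idea is that an arm's confidence bound is at least $p^*$ exactly when the arm *has already paid* close to $p^*$ per pull, or more. With high probability the best arm always meets this condition, and then so does every arm that is chosen. It does not matter whether a chosen arm was good or merely lucky, since its payoffs count toward $X$ either way.

### 1.1. A Taxonomy of Regret Proofs

The table lists three ways to analyze a strategy of this kind. The first two are standard, and we use the third.

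| Method | Quantity bounded | Tail bounds needed |
|---|---|---|
| Counting pulls | Pulls of arm $i$, in terms of its gap $p^*-p_i$ | Lower tail of the best arm, upper tails of all others |
| Summing widths | Gap of the chosen arm, in terms of the width of its interval | Lower tail of the best arm, upper tails of all others |
| Counting payoffs | Payoff actually collected from arm $i$ | Lower tail of the best arm |

The first two methods pass from observed payoffs to unknown means, and then back from means to expected payoff. The third omits both steps.

### 1.2. Contributions

We prove (1) for the original algorithm and parameter, for all $n$ and $k$, and with a smaller constant. No result of Streeter and Smith is assumed. The only tail inequality we need is proved in §2.

The same argument bounds the realized regret with high probability. It also covers exact binomial confidence intervals, and it allows all arms but one to behave arbitrarily (§3.2).

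### 1.3. Related Work

Streeter and Smith (2006a) count pulls, in the manner of Auer, Cesa-Bianchi, and Fischer (2002). They write out the case $k=2$ and omit the proofs of their two lemmas. A companion paper (Streeter & Smith 2006b) develops a variant of the algorithm for the max $k$-armed bandit problem. Pull counting also underlies the variance-dependent bound for KL-UCB given by Qin, Jun, and Zhang (2023), and the unified treatment of Krishnamurthy (2025).

The shortest standard proofs of worst-case bounds for upper confidence bound (UCB) algorithms sum widths; see Slivkins (2019, §1.3) and Foster and Rakhlin (2023). We borrow two devices from these proofs: examining the last pull of each arm, and summing square roots by concavity.

The closest argument to ours is that of Abbasi-Yadkori, Pacchiano, and Phan (2020, Theorem 2.1). They bound the realized regret of each arm at its last pull, assuming a guarantee only for the best arm, and that accounting should be credited to them. Their theorem concerns a different algorithm, which pulls the arm with the least estimated regret. Its bound is $k$ times the largest single-arm bound, so it does not give (1). What we add is that interval estimation needs no such balancing rule. Its own index bounds each arm's realized regret in terms of $p^*$ and that arm's own number of pulls, which yields the factor $\sqrt{ks}$.

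It is also known that UCB algorithms can tolerate badly behaved arms. Cutkosky, Das, and Purohit (2020) use a modified UCB rule to combine learners of which only one need be well specified. Esmaeili, Shin, and Slivkins (2025) show that UCB comes within $o(n)$ of the best honest arm when other arms manipulate their payoffs.

## 2. The Interval Estimation Algorithm

In the procedure below, $n_i$ counts the pulls of arm $i$ and $x_i$ is the total it has paid.

> Procedure **IntervalEstimation**$(n,\delta)$:
>
> 1. Start with $x_i=n_i=0$ for every arm $i$.
> 2. In each of $n$ rounds:
>
>    (a) Choose an arm $i$ that maximizes $U(x_i,n_i,\delta)$, breaking ties arbitrarily.
>
>    (b) Pull it, add the payoff to $x_i$, and add 1 to $n_i$.

Here $U(0,0,\delta)=\infty$, and for $m\ge1$,

$$U(x,m,\delta)=\sup\left\{q>0:\ \exp\left(-\frac{mq}{2}\Big(1-\frac{x}{mq}\Big)^2\right)>\delta\right\}.$$

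This is the function of Streeter and Smith, with their maximum written as a supremum because the inequality is strict. Restricting to $q\le 1$ would replace $U$ by $\min\{U,1\}$, and everything below would still hold.

For $0<\delta<1$, put $c=\sqrt{2\ln(1/\delta)}$, so that $e^{-c^2/2}=\delta$. We need the following standard inequality, whose usual proof we include.

**Chernoff's inequality (lower tail).** *Let $S$ be a sum of $m\ge 1$ independent variables in $[0,1]$, each with mean $p>0$. For every $a>0$,*

$$\mathbb{P}\big[\,mp-S\ge a\sqrt{mp}\,\big]\le e^{-a^2/2}.$$

*Proof.* For $\lambda>0$ and $y\in[0,1]$ we have $e^{-\lambda y}\le 1-\lambda y+\lambda^2y/2$. Independence and $1+z\le e^z$ then give $\mathbb{E}[e^{\lambda(mp-S)}]\le e^{\lambda^2mp/2}$. Apply Markov's inequality with $\lambda=a/\sqrt{mp}$. □

We begin by restating the definition of $U$ in terms of payoffs.

**Lemma 1.** *For $0<p\le1$ and $0\le x\le m$,*

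$$U(x,m,\delta)\ge p\quad\Longleftrightarrow\quad mp-x\le c\sqrt{mp}.$$

*Proof.* Both sides hold if $m=0$. Otherwise let $g(q)=\sqrt{mq}-x/\sqrt{mq}$, so that the condition defining $U$ reads $|g(q)|<c$. On $q>0$, the function $g$ increases strictly and continuously from a limit that is at most 0 to $+\infty$. Hence $g(U)=c$, and $U\ge p$ if and only if $g(p)\le c$. □

We now use Lemma 1 from right to left for the best arm, and from left to right for the chosen arm.

**Lemma 2.** *Suppose $p^*>0$. With probability at least $1-n\delta$, every arm $i$ ends the run with*

$$n_ip^*-x_i\le(c+1)\sqrt{n_ip^*}.$$

*Proof.* Fix a best arm, draw its first $n$ payoffs in advance, and let $S_m$ be the sum of the first $m$. By Chernoff's inequality and a union bound, with probability at least $1-n\delta$,

$$mp^*-S_m\le c\sqrt{mp^*}\qquad\text{for all } 0\le m\le n.$$

Assume this holds. By Lemma 1 the best arm has $U\ge p^*$ in every round, and therefore so does the chosen arm.

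An arm that is never pulled satisfies the claim trivially. Any other arm $i$, when last chosen, had been pulled $n_i-1$ times and had paid at most its final total $x_i$. Lemma 1 gives

$$(n_i-1)p^*-x_i\le c\sqrt{(n_i-1)p^*}\le c\sqrt{n_ip^*}.$$

Adding the inequality $p^*\le\sqrt{n_ip^*}$ completes the proof. □

**Theorem 1.** *For all $n,k\ge1$, the total payoff $X$ of interval estimation with $\delta=1/n^3$ satisfies*

$$\mathbb{E}[X]\ \ge\ s-4\sqrt{2s(k-1)\ln n}-\frac1n,$$

*where $s=np^*$. In particular, (1) holds.*

*Proof.* If $k=1$ then $\mathbb{E}[X]=s$. If $n=1$ or $p^*=0$, the right side is at most 0. So assume $n,k\ge2$ and $p^*>0$.

Since $\sum_i n_i=n$, Lemma 2 and the Cauchy–Schwarz inequality show that, with probability at least $1-n\delta$,

$$s-X=\sum_{i=1}^k(n_ip^*-x_i)\le(c+1)\sum_{i=1}^k\sqrt{n_ip^*}\le(c+1)\sqrt{ks}. \tag{2}$$

The remaining event has probability at most $1/n^2$, and $s-X\le n$ always. Hence

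$$s-\mathbb{E}[X]\le(c+1)\sqrt{ks}+\frac1n.$$

Finally, $k\le2(k-1)$, and $c+1=\sqrt{6\ln n}+1\le4\sqrt{\ln n}$ for $n\ge2$. □

## 3. Evaluation

### 3.1. Comparison with Earlier Proofs

Both standard methods contain our one probabilistic step, which shows that the best arm's confidence bound stays at or above $p^*$. Both then need three further steps:

1. Apply an upper-tail inequality to every other arm, with a union bound over arms and sample sizes.
2. Combine that inequality with the formula for $U$ to relate the gap $p^*-p_i$ to $n_i$. This takes more work here than for ordinary UCB, because the width of the interval depends on the observed payoffs.
3. Express the expected regret as $\sum_i(p^*-p_i)\,\mathbb{E}[n_i]$.

The proof in §2 has none of these steps. In their place it uses Lemma 1 a second time, together with the identity $X=\sum_i x_i$. It shares its final use of Cauchy–Schwarz with width summing, and it avoids the maximization over gaps that ends the proof of Streeter and Smith.

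The argument does not bound the number of pulls of a suboptimal arm. Such bounds are needed for gap-dependent logarithmic regret, but not for (1).

### 3.2. Further Results

The following consequences are not needed for Theorem 1.

**Realized regret.** For $p^*>0$ and any $0<\delta<1$, inequality (2) bounds the regret actually incurred. Its failure probability, at most $n\delta$, does not depend on $k$.

**Arbitrary competing arms.** The proof uses the distribution of just one arm, and never uses the fact that its mean is the largest. Theorem 1 therefore holds whenever one arm has independent payoffs of mean $p^*$, even if an adversary chooses all the other payoffs in $[0,1]$.

**Exact intervals.** Streeter and Smith mention the exact binomial interval for payoffs in $\{0,1\}$, but analyze the Chernoff interval for convenience. Theorem 1 holds for the exact interval as well. Let $F_{m,q}$ be the distribution function of a Binomial$(m,q)$ variable, and for $m\ge1$ replace $U$ by

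$$U'(x,m,\delta)=\max\{q\in[0,1]:F_{m,q}(x)\ge\delta\}.$$

Since $F_{m,q}(x)$ is continuous and nonincreasing in $q$, we have $U'\ge p^*$ exactly when $F_{m,p^*}(x)\ge\delta$. The proof of Lemma 2 needs only the following two facts.

- For each $m$, the best arm has $U'<p^*$ with probability $\mathbb{P}[F_{m,p^*}(S_m)<\delta]\le\delta$.
- If $U'\ge p^*$, then $mp^*-x\le c\sqrt{mp^*}$. Otherwise Chernoff's inequality would give $F_{m,p^*}(x)<e^{-c^2/2}=\delta$.

## Future Work

Two questions about the reach of this argument remain.

**The logarithmic factor.** Streeter and Smith observe that their bound is slightly weaker than that of Auer et al. (2002) for a different algorithm. In our proof the factor $\sqrt{\ln n}$ enters only through $c$. Confidence levels that vary with the number of pulls remove the corresponding factor for UCB (Audibert & Bubeck 2009). It would be useful to have an equally short analysis of such a rule that keeps the dependence on $p^*$.

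**Unequal running times.** When heuristics differ in cost, the natural quantity to track is an arm's shortfall relative to the time it has consumed. We have not determined which confidence bounds admit an analogue of Lemma 1 in that setting.
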